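# Making Communication-Efficient Distributed Estimation Private: The Dependence on Rounds Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

When data is split between two parties, a common way to obtain a private estimator is to start from one which communicates little and to perturb its messages. McGregor et al. (2011) proved a general guarantee of this kind. If a deterministic protocol approximates a sensitivity-one statistic within $\Delta$ using $C$ bits and $r$ rounds, then an $\epsilon$-differentially private protocol has error $\Delta+O(Cr/\epsilon)$. They left open whether the factor $r$ is needed and whether randomized protocols can be handled.

We answer both questions. An excess error of $\Omega(Cr/(\epsilon\log^3 r))$ is unavoidable, even if the private protocol may communicate without limit. In particular, there is a statistic of $n$ records per party which can be computed exactly with $\tilde O(n^{2/3})$ bits, yet has private error $\Omega(n)$. Every public-coin protocol can be made private with excess error $\tilde O((2^Cn)^{4/5}\epsilon^{-2/5})$, and any such sublinear bound must be exponential in $C$.

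## 1. Introduction

Many statistical analyses combine measurements which different organizations have collected on the same people. A hospital may hold clinical outcomes while a laboratory holds genotypes. The datasets are often too large to move and too sensitive to reveal. *Differential privacy* (Dwork et al., 2006) formalizes the second constraint: the messages which are exchanged should have nearly the same distribution when any one record is changed.

The two constraints appear to be related, since a short conversation has few opportunities to reveal a record. It is therefore natural to design a communication-efficient estimator first and to make it private afterwards. For deterministic protocols, McGregor et al. (2011) showed that the second step costs at most the *product* of the number of bits and the number of rounds. Many distributed learning algorithms are iterative, so this product can be far larger than the number of bits. Many are also randomized, and then the result does not apply. Whether either limitation can be removed has remained open.

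**Summary of contributions.** In §2 we state the two questions formally. In §3 we construct a statistic together with a short protocol that computes it, and we give a procedure for making randomized protocols private. In §4 we show the following:

§4.1 **Rounds**: The product of bits and rounds is the right cost, up to a factor $\log^3 r$. This holds for all $r$ up to nearly $C$. For $r$ up to nearly $\sqrt C$ it holds for statistics which are computed exactly.

§4.2 **Randomness**: Every randomized protocol which sends at most $\frac15\log n$ bits can be made private with sublinear excess error. Some protocols which send $O(\log n)$ bits cannot.

The first item is our main result. We review earlier work in §5, and give complete proofs in §A and §B.

## 2. Problem setting

Alice holds $x\in\Sigma^n$ and Bob holds $y\in\Sigma^n$, where $\Sigma$ is a finite set of possible records. Let $d$ denote Hamming distance. A statistic $f(x,y)$ has *sensitivity one* if
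$$|f(x,y)-f(x',y')|\le d(x,x')+d(y,y').$$
In a protocol the parties take turns sending messages, and each message is one *round*. The *transcript* $\Pi$ consists of the messages and any public coins. The estimate $\hat f$ is a function of $\Pi$, and the *error* of the protocol is $\max_{x,y}\mathbb E|\hat f-f(x,y)|$. Logarithms are to base 2, except that information is measured in nats.

McGregor et al. (2011) prove the following. Suppose that an integer-valued $f$ has sensitivity one and has a deterministic protocol with $C$ bits, $r$ rounds and error $\Delta$. Then $f$ has an $\epsilon$-differentially private protocol with error
$$\Delta+O(Cr/\epsilon).\tag{1}$$
The first question is whether Eq. (1) can be improved to $\Delta+O(C/\epsilon)$. The second is what replaces it when the given protocol is randomized.

**Example scenarios.** The two questions correspond to two common kinds of estimator for vertically partitioned data.

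(**A**) For a loss with values in $[0,1]$, the optimal training loss $\min_h\sum_i\mathrm{loss}(h;x_i,y_i)$ has sensitivity one. Iterative solvers compute it over many rounds.

(**B**) The number of individuals whose joined record $(x_i,y_i)$ has some property also has sensitivity one. It can be estimated with few bits from a shared random subsample.

If the factor $r$ could be dropped, then for constant $\epsilon$ every deterministic estimator with $o(n)$ communication could be made private at an additional error of $o(n)$.

## 3. The protocols

### 3.1 A statistic computed by guided search

The parties have to solve a sequence of search problems. Alice holds hints which make each search fast, and which point to many decoys as well as to the answer. Her records encode the hints so that all the decoys in the sequence can be altered together by changing few records.

Fix integers $D\ge4$, $m\ge2$, $k\ge2$ and $\gamma$. Let
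$$L=2^D,\qquad H=kL,\qquad \Theta=\mathbb Z_H^m,\qquad n=\gamma L,\qquad \alpha=n/8,$$
and assume that $\gamma\ge 2mL\log H$.

**Tables.** There is one *table* for every sequence of fewer than $L$ elements of $\Theta$. A *route* $\pi\in\Theta^L$ visits the tables $\pi_{<t}=(\pi_1,\dots,\pi_{t-1})$ for $t=1,\dots,L$. A table has $m$ columns, and each column contains the following.

- There are $H$ *cells*, indexed by $\mathbb Z_H$. Each party marks some of them. A cell marked by both is a *hit*.
- There are $2H$ *lockers*, grouped into $H$ pairs. Each party either leaves a locker empty or puts a *share* from $\Theta$ in it.
- There are $k$ *tournaments*. These are complete binary trees of depth $D$ whose leaves partition the cells. For every internal vertex Alice has a *pointer*, which is a bit selecting one child. The *winner* of a vertex is the leaf reached from it by following pointers. The winner of a root is a *champion*.

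A party's marks and locker contents form its *core data*.

**Records.** For every route $\pi$ and depth $j\in\{0,\dots,D-1\}$ Alice has a *register* $z_{\pi,j}$. For each $t$ and each column $c$, consider the tournaments in column $c$ of table $\pi_{<t}$ which do *not* contain the cell $\pi_t(c)$. The register has one bit for every depth-$j$ vertex of all these tournaments. The pointer at a vertex is defined as the XOR of all register bits for that vertex. Since $k\ge2$, every vertex has such a bit, so every setting of the pointers is possible.

Register $z_{\pi,j}$ has $2^j$ *copies*, so there are fewer than $LH^{mL}\le2^\gamma$ copies in all. By Lemma 6 we can assign each copy to at most $\gamma$ of the $n$ record positions so that
$$\text{any $L$ copies together occupy more than $n/4$ positions.}\tag{2}$$
Alice's $i$th record consists of her core data and the values of the registers with a copy at position $i$. Each of Bob's records is his core data. Datasets of this form are called *legal*, and $\Sigma$ is the set of all records that occur in them.

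**The statistic.** A *trace* of a column lists, for each party, its marks, the positions of its non-empty lockers, and one share. It is *valid* if there is no hit and exactly one locker is non-empty for both parties. The two listed shares refer to that locker.

A *certificate* $\kappa$ consists of a route $\pi$ and, for each $t$, a column $c_t$ and a valid trace. We require that the shares of this trace add up to $\pi_t$ and that $\pi_t(c_t)=0$.

Let $\mathcal B_\kappa$ be the set of Bob's legal datasets which, in every table $\pi_{<t}$, agree with the trace in column $c_t$ and mark the cell $\pi_t(c)$ in every column $c\ne c_t$. Define $\mathcal A_\kappa$ in the same way for Alice, with the additional requirement that these cells are champions. Finally, let
$$f(x,y)=\max_\kappa\big(\alpha-d(x,\mathcal A_\kappa)-d(y,\mathcal B_\kappa)\big)_+ .\tag{3}$$
This statistic is defined on all of $\Sigma^n\times\Sigma^n$, is integer-valued, and has sensitivity one.

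---

**Algorithm 1** Guided search

1. Each party replaces its dataset by a nearest legal one. Set a counter to 0.
2. **for** $t=1,\dots,L$, in table $\pi_{<t}$:
   - (a) **for** $\ell=0,\dots,D$, until hits are known in at least $m-1$ columns: add $2^\ell$ to the counter, and *fail* if it exceeds $6L$. Alice sends the winners of all depth-$\ell$ vertices with her marks on them. Bob replies with his marks on them.
   - (b) *Fail* unless exactly one column $c_t$ has no known hit.
   - (c) Exchange the trace of column $c_t$ and let $\pi_t$ be the sum of its shares. *Fail* if the trace is invalid or $\pi_t(c_t)\ne0$.
3. Let $\kappa$ be the resulting certificate. Using the original datasets, exchange $\min\{\alpha,d(x,\mathcal A_\kappa)\}$ and $\min\{\alpha,d(y,\mathcal B_\kappa)\}$.

**Output:** The term of Eq. (3) for $\kappa$, or 0 after a failure.

---

We also use a *short version* of Algorithm 1, which ignores the lockers and omits **Step 3**. In **Step 2(c)** it sets $\pi_t(c_t)=0$ and lets $\pi_t(c)$ be the first known hit in each other column $c$. It *accepts* if it never fails, and otherwise *rejects*.

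### 3.2 Making a randomized protocol private

Suppose that $f$ has sensitivity one and a public-coin protocol with $C$ bits and error $\Delta$. After a shift we may assume that $|f|\le n$. Let $W=2^Cn$. By Lemma 9 there are vectors $\mathbf u_0(x),\mathbf v_0(y)$ in a Euclidean unit ball $\mathbb B$ such that $W\langle\mathbf u_0(x),\mathbf v_0(y)\rangle$ is within $\Delta$ of $f(x,y)$. These vectors may change arbitrarily with a single record, so we refit them with a ridge penalty:
$$\begin{aligned}\mathbf u(x)&=\operatorname*{argmin}_{\mathbf u\in\mathbb B}\Big\{\max_y\big|W\langle\mathbf u,\mathbf v_0(y)\rangle-f(x,y)\big|+\lambda\|\mathbf u\|^2\Big\},\\ \mathbf v(y)&=\operatorname*{argmin}_{\mathbf v\in\mathbb B}\Big\{\max_x\big|W\langle\mathbf u(x),\mathbf v\rangle-f(x,y)\big|+\lambda\|\mathbf v\|^2\Big\}.\end{aligned}\tag{4}$$

Fix a default record, and let $x^I$ be $x$ with the records in $I\subseteq[n]$ replaced by it. Given a vector $\mathbf g$ and a slope $\rho$, call $x$ *regular* if $|\langle\mathbf g,\mathbf u(x^I)-\mathbf u(x)\rangle|\le\rho|I|$ for all $I$. Let
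$$\varphi_{\mathbf g}(x)=\min_{z\text{ regular}}\big\{\langle\mathbf g,\mathbf u(z)\rangle+2\rho\,d(x,z)\big\},$$
with $\varphi_{\mathbf g}=0$ if no dataset is regular. Define $\psi_{\mathbf g}(y)$ from $\mathbf v$ in the same way.

---

**Algorithm 2** Private estimation from ridge features

**Input:** $\lambda,\rho,q$ and public independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_q$

1. For each $j\le q$, Alice sends $\hat\varphi_j=\varphi_{\mathbf g_j}(x)+\mathrm{Laplace}(1)$.
2. For each $j\le q$, Bob sends $\hat\psi_j=\psi_{\mathbf g_j}(y)+\mathrm{Laplace}(1)$.

**Output:** $\frac Wq\sum_j\hat\varphi_j\hat\psi_j$, clipped to $[-n,n]$.

---

## 4. Analysis

**Definition 1 (Two-party differential privacy)** *A protocol is $\epsilon$-differentially private if, for all sets $\mathcal D$ of transcripts and all inputs with $d(x,x')+d(y,y')=1$,*
$$\mathbb P[\Pi(x,y)\in\mathcal D]\le e^\epsilon\,\mathbb P[\Pi(x',y')\in\mathcal D].$$

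Given the transcript and its own data, a party's private coins do not depend on the other party's data. The definition therefore protects each party from the entire view of the other. Our lower bounds assume only that both parties follow the protocol. They allow public coins and any amount of communication.

### 4.1 The cost of rounds

**Theorem 1 (The factor $r$ is necessary)** *There is an absolute constant $K$ with the following property. Let $r\ge256$ and $0<\epsilon\le1$, and suppose that*

*(a) $C\ge Kr^2\log^3r$ and $\epsilon\ge2^{-\sqrt C}$, or*

*(b) $C\ge Kr\log^4r$.*

*Then for some finite $\Sigma$ and some*
$$n=\Theta\Big(\frac{Cr}{\epsilon\log^3r}\Big)$$
*there is a sensitivity-one statistic $f:\Sigma^n\times\Sigma^n\to\mathbb Z$ which has a deterministic protocol with at most $C$ bits, at most $r$ rounds and error at most $\Delta$. Here $\Delta=0$ in case (a) and $\Delta=n/16$ in case (b). Every $\epsilon$-differentially private protocol for $f$ has error at least $\Delta+n/20$.*

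*Proof strategy.* (The complete proof is in §A.1–A.3.) A register $z_{\pi',j}$ can spoil a hint on the true route only in the table where $\pi'$ leaves that route. Repairing this damage takes $O(2^j)$ units of search, and the register has $2^j$ copies. By Eq. (2), the search therefore stays within its budget after any change of $n/4$ records.

The register which belongs to the true route controls the depth-$j$ pointers of the decoys in *all* $L$ visited tables. It occupies at most $2^j\gamma$ records. A private transcript thus carries at most $2^j\epsilon\gamma$ nats about these pointers, and this amount has to be shared between the tables. It follows that a typical decoy champion receives no more attention than a random cell, and a random cell receives almost none.

However, neither party can tell the true champion from a decoy on its own. We make this precise with a game on four cells and four lockers in which neither party can be the first to reveal anything. $\square$

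**Discussion.** Theorem 1 matches Eq. (1) up to a factor $\log^3r$. Case (b) covers nearly all possible numbers of rounds, since $r\le C$ always holds. Case (a) shows that the factor $r$ cannot be traded for a larger multiple of $\Delta$.

Two choices of parameters with $\epsilon=1$ are worth noting. **(i)** Taking $C=\Theta(r^2\log^3r)$ in case (a) gives $n=\Theta(r^3)$. The statistic is then computed exactly with $O(n^{2/3}\log^3n)$ bits, but its private error is $\Omega(n)$. A trusted curator would have error $O(1)$. **(ii)** Taking $C=\Theta(r\log^4r)$ in case (b) gives excess error $\Omega(n)$ with $C=\tilde O(\sqrt n)$. Eq. (1) gives excess error $o(n)$ whenever $C=o(\sqrt n)$. Up to logarithmic factors, $\sqrt n$ bits is thus the threshold below which every deterministic estimator can be made private.

### 4.2 The cost of randomness

**Theorem 2 (Guarantee for randomized protocols)** *Let $n\ge2$ and $0<\epsilon\le1$. Suppose that $f$ has sensitivity one and a public-coin protocol with $C$ bits, any number of rounds, and error $\Delta$. Then there is an $\epsilon$-differentially private protocol, with one message from each party, whose error is at most*
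$$\Delta+19\,(2^Cn)^{4/5}(\ln n)^{1/5}\epsilon^{-2/5}.$$

*Proof strategy.* (The complete proof is in §A.4.) By strong convexity, changing $i$ records moves the features in Eq. (4) by at most $\sqrt{i/\lambda}$. There are at most $n^i$ ways to reset $i$ records to the default, and a union bound over them costs a factor $\sqrt{i\log n}$. The product is linear in $i$, so a fixed dataset is regular with high probability. $\square$

**Proposition 3** *For every $\beta\in(0,1)$ and $n\ge2$ there is a sensitivity-one statistic which has a public-coin protocol with $O(\beta^{-2}\log n)$ bits and error at most $\beta n$, and for which every $1$-differentially private protocol has error at least $n/3$.*

**Discussion.** For constant $\epsilon$ and $C\le\frac15\log n$, the excess error in Theorem 2 is $o(n)$ for every alphabet. Proposition 3, which is a routine discrepancy argument, shows that the order $\log n$ is optimal. In particular it excludes every bound of the form $O(\Delta)+2^{o(C)}n^{1-\Omega(1)}$, including Eq. (1). We do not claim that the exponent $4/5$ is optimal.

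## 5. Related work

**Two-party differential privacy.** Beimel et al. (2008) and McGregor et al. (2011) established the basic limits of private estimation without a curator. The latter work is the closest to ours. Besides Eq. (1), it gives a statistic with private error $\Omega(n)$, using the fact that a private transcript carries $O(\epsilon n)$ information. For constant $\epsilon$, that bound alone cannot give linear error for a statistic computed with $o(n)$ bits. Haitner et al. (2022) and Alabi and Khabiboulline (2026) study computational and quantum versions of the model. Chakraborty et al. (2025) and Auddy et al. (2026) obtain minimax rates for correlation and regression with vertically partitioned data.

**Privacy and communication.** Feldman and Xiao (2015) relate private learning to one-way communication, and Joseph et al. (2020) relate local privacy to two-party communication. We are not aware of an earlier lower bound showing that the excess error in Eq. (1) must grow with $r$.

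**Lower bound techniques.** Tables with one special column come from Göös et al. (2015) and Ambainis et al. (2017). Storing a certificate at a location which is hard to find is the cheat sheet method of Aaronson et al. (2016), adapted to communication by Anshu et al. (2016). Random owners for coordinates are due to Bar-Yossef et al. (2004), and Jayram et al. (2003) compare inputs with different planted intersections. Lemma 8 is a quantitative form of the obstruction of Kushilevitz (1992), proved with the frontier method of Maji et al. (2009). What we add is the encoding of hints in registers indexed by routes, together with its analysis.

**Private sketches.** Noisy random projections were used for private distance estimation by Kenthapadi et al. (2013), and as messages between holders of different features by Heinze-Deml et al. (2017). Algorithm 2 sends messages of this kind. It also uses the standard factorization of a protocol (see Linial and Shraibman, 2009) and stability through regularization (Bousquet and Elisseeff, 2002; Chaudhuri et al., 2011). Testing sensitivity on sub-datasets and then extending follows Cummings and Durfee (2020), Kohli and Laskowski (2023) and Linder et al. (2025).

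## 6. Conclusions and further work

We have shown that the worst-case cost of making a deterministic estimator private is the product of its bits and its rounds, up to logarithmic factors. For randomized estimators, a general conversion with sublinear excess error exists up to $\Theta(\log n)$ bits and no further.

Several questions remain. For exactly computed statistics and $r\gg\sqrt C$, the worst-case private error lies between $\tilde\Omega(C^{3/2}/\epsilon)$ and $O(Cr/\epsilon)$. Our hard statistic is artificial and has very long records, so better conversions may exist for small alphabets or convex problems. Finally, Theorem 1 concerns pure differential privacy, as does Eq. (1). We do not determine the dependence on $r$ under approximate differential privacy.

## References

S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. In *STOC*, 2016.

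D. Alabi and E. T. Khabiboulline. Quantum advantage for two-party differential privacy. arXiv:2610.02113, 2026.

A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, and J. Smotrovs. Separations in query complexity based on pointer functions. *Journal of the ACM*, 2017.

A. Anshu, A. Belovs, S. Ben-David, M. Göös, R. Jain, R. Kothari, T. Lee, and M. Santha. Separations in communication complexity using cheat sheets and information complexity. In *FOCS*, 2016.

A. Auddy, T. T. Cai, and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO*, 2008.

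O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

A. Chakraborty, A. Auddy, and T. T. Cai. When data can't meet: Estimating correlation across privacy barriers. In *NeurIPS*, 2025.

K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

R. Cummings and D. Durfee. Individual sensitivity preprocessing for data privacy. In *SODA*, 2020.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 2015.

M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. In *FOCS*, 2015.

I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. In *STOC*, 2022.

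C. Heinze-Deml, B. McWilliams, and N. Meinshausen. Preserving differential privacy between features in distributed estimation. arXiv:1703.00403, 2017.

T. S. Jayram, R. Kumar, and D. Sivakumar. Two applications of information complexity. In *STOC*, 2003.

M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. In *SODA*, 2020.

K. Kenthapadi, A. Korolova, I. Mironov, and N. Mishra. Privacy via the Johnson-Lindenstrauss transform. *Journal of Privacy and Confidentiality*, 2013.

N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. *PoPETs*, 2023.

E. Kushilevitz. Privacy and communication complexity. *SIAM Journal on Discrete Mathematics*, 1992.

E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

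H. K. Maji, M. Prabhakaran, and M. Rosulek. Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation. In *TCC*, 2009.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *ECCC* TR11-106, 2011. Preliminary version in *FOCS*, 2010.

# Supplementary Information

## Appendix A. Proofs

We begin with a theorem which says that a private protocol cannot separate two kinds of input. Theorem 1 follows once we have shown that Algorithm 1 separates them robustly.

**Definition 2** *A pair in $\mathcal A_\kappa\times\mathcal B_\kappa$ is* clean *if the cells $\pi_t(c)$, $c\ne c_t$, are the only hits in the tables visited by the route $\pi$ of $\kappa$.*

*For a legal pair, consider the following walk from the table indexed by the empty sequence. Suppose that the current table has one column without a hit and exactly one hit in every other column. Then append the vector of these hits, with entry 0 for the column without a hit. Otherwise stop. The pair is* broken *if the walk reaches a table in which at least two columns have no hit.*

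### A.1 Private protocols cannot use the hints

**Theorem 4** *Let $N=L(m-1)(k-1)$ and suppose that $\epsilon\gamma\le2^{-66}N/D^2$. There is a distribution on clean pairs and a distribution on broken pairs such that, for every $\epsilon$-differentially private protocol, the two laws of the transcript are within total variation distance $1/10$.*

**Proof** We regard public coins as a first message from Alice.

**(I) A random clean pair.** For every table $v$, draw the following *primitive* variables independently and uniformly:

- a special column $c_v$, and a locker $s_v$ in it;
- one selected tournament in every other column;
- all pointers;
- an owner (Alice or Bob) and a presence bit for every cell and every locker;
- a value in $\Theta$ for every locker.

Let $\theta_v(c_v)=0$. For $c\ne c_v$, let $\theta_v(c)$ be the champion of the selected tournament, and let both parties mark this cell. In locker $s_v$, Alice's share is the value of the locker and Bob's share is $\theta_v$ minus that value. We call these cells and this locker *planted*.

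At every other cell or locker, the owner marks it or puts its value in it exactly when the presence bit is 1. The other party leaves it blank. Finally, Alice draws her registers uniformly among those which produce the pointers.

The resulting pair is clean, with route given by $\pi^*_t=\theta_{\pi^*_{<t}}$. A *decoy* is an unselected tournament in a non-special column of a table visited by $\pi^*$. There are $N$ decoys. The route does not depend on their pointers or on any presence bit.

**(II) Three bits which the transcript hides.** Make the following further uniform choices:

- an index $t\in[L]$, which determines the table $v=\pi^*_{<t}$;
- a non-special column $c$ of $v$, and a decoy $T$ in it;
- a pair of lockers in column $c$, in random order;
- an ordered pair of distinct tournaments in column $c_v$.

Denote these choices by $J$. We record each as a rank within its list of options, so that $J$ is independent of the primitives and of $\Pi$. Let $h$ be the champion of $T$.

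The three *probe bits* are the presence bits of $h$ and of the two chosen lockers. Each probe bit $Z$ has side information $S$, defined as follows.

- For a locker, $S$ consists of $J$, the presence bit of the other chosen locker, and all primitives except the locker presence bits in non-special columns of visited tables.
- For the cell $h$, $S=(\Omega,J,h)$. Here $\Omega$ consists of all primitives except the pointers and cell presence bits of the decoys.

In each case $Z$ is uniform given $S$. Write $P_{S,z}$ for the law of $\Pi$ given $S$ and $Z=z$. We claim that
$$\mathbb E\,\mathrm{TV}(P_{S,0},P_{S,1})\le\eta:=4D\sqrt{\epsilon\gamma/N}\le2^{-31}.\tag{5}$$

*Lockers.* The non-special columns of visited tables contain $L(m-1)H\ge NL$ pairs of lockers. Their presence bits are independent given the other primitives. Any two input pairs differ in at most $2n$ records. By Lemma 7(i) and (ii), the information in $\Pi$ about a random locker pair is at most $2\epsilon n/(NL)=2\epsilon\gamma/N$. The chain rule gives $I(\Pi;Z\mid S)\le2\epsilon\gamma/N$, and Eq. (5) follows from Lemma 7(iii).

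*The cell.* Let $G$ consist of all primitives except the pointers of the decoys. Let $R_j$ be the $N2^j$ pointers of the decoys at depth $j$.

Fix $G$ and all $R_i$ with $i\ne j$, and take any two values of $R_j$. Adding their difference to the single register $z_{\pi^*,j}$ is a bijection between the two corresponding sets of register values. It changes at most $2^j\gamma$ records. By the independence of the pointers and Lemma 7(i),
$$I(\Pi;R_j\mid G,R_{>j})\le I(\Pi;R_j\mid G,R_{\ne j})\le2^j\epsilon\gamma.\tag{6}$$

Let $V_j$ be an independent uniform vertex of $T$ at depth $j$, and let $h_j$ be its winner. Then $h_0=h$, while $h_D$ is a uniform leaf of $T$. For $j<D$, Eq. (6) and Lemma 7(ii) show that $\Pi$ carries at most $\epsilon\gamma/N$ information about the pointer at $V_j$, given $(G,R_{>j},J,V_j)$. If we use a fresh bit in place of this pointer when computing $h_j$, we obtain the winner of a uniform vertex at depth $j+1$. Lemma 7(iii) therefore gives
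$$\mathrm{TV}\big((\Pi,G,J,h_j),(\Pi,G,J,h_{j+1})\big)\le\sqrt{\epsilon\gamma/(2N)}.\tag{7}$$

Write $Z_p$ for the presence bit of a cell $p$, which is a function of $G$, and write $Z'$ for a fresh bit. The decoys have $NL$ cells, so the argument used for the lockers gives
$$\mathrm{TV}\big((\Pi,\Omega,J,h_D,Z_{h_D}),(\Pi,\Omega,J,h_D,Z')\big)\le\sqrt{\epsilon\gamma/N}.$$
Applying Eq. (7) $D$ times to each of these two laws, we obtain
$$\mathrm{TV}\big((\Pi,S,Z_h),(\Pi,S,Z')\big)\le(\sqrt2D+1)\sqrt{\epsilon\gamma/N}\le\eta/2.$$
By Lemma 7(iii), this proves Eq. (5).

**(III) A game on eight items.** For $a,i\in\{1,2\}$ write $\bar a=3-a$ and $\bar\imath=3-i$. The *skeleton* of a table $w$ consists of $c_w$, $\theta_w$, $s_w$, all owners and all locker values.

We draw an *environment* $\omega$ as follows. Choose $t$ uniformly and draw skeletons as in (I). Let $v$ be the table reached by following the labels $\theta_w$ for $t-1$ steps. Discard the skeleton of $v$ and draw instead, uniformly:

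- distinct columns $c^1,c^2$, and a planted cell in every other column;
- for each $a$, cells $p_{a,1},p_{a,2}$ in different tournaments of column $c^a$;
- for each $a$, a pair of lockers in column $c^{\bar a}$, named $s_{a,1},s_{a,2}$ in random order;
- for each $s_{a,i}$, two shares which add up to the vector with entry $p_{a,i}$ in column $c^a$, entry 0 in column $c^{\bar a}$, and the planted cells elsewhere;
- owners for the remaining cells and lockers, and values for the remaining lockers.

The cells $p_{a,i}$ and the lockers $s_{a,i}$ are the eight *items*.

Given $\omega$ and a set $X$ of items, Alice builds a dataset. She marks the cells in $X$, puts her shares in the lockers in $X$, and leaves the other items blank. Everywhere else she proceeds as in (I), drawing the presence bits of the positions she owns. She draws the pointers uniformly, conditioned on all planted cells and all four $p_{a,i}$ being champions, and then draws the registers. Bob builds his dataset from a set $Y$ in the same way, without pointers or registers.

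Given $\omega$, the two parties use independent randomness. Running the private protocol on the resulting datasets is therefore a protocol with inputs $X$ and $Y$. Let $Q^\omega_{X,Y}$ be the law of its transcript.

Suppose that
$$X\cap Y=\{p_{a,i},s_{a,i}\}\qquad\text{and}\qquad e\in\{p_{a,\bar\imath},\,s_{\bar a,1},\,s_{\bar a,2}\}\setminus(X\cup Y).\tag{8}$$
Thus $e$ is one of the other three items in column $c^a$. We claim that
$$\mathbb E_\omega\,\mathrm{TV}\big(Q^\omega_{X,Y},Q^\omega_{X\cup\{e\},Y}\big)\le2^{11}\eta,\tag{9}$$
and that the same holds when $e$ is added to $Y$.

To see this, we realize $\omega$ within the experiment of (I) and (II):

- Set $c^a=c$, $c^{\bar a}=c_v$, $p_{a,i}=\theta_v(c)$ and $p_{a,\bar\imath}=h$.
- Let $p_{\bar a,1},p_{\bar a,2}$ be the champions of the two chosen tournaments in column $c_v$.
- Let $s_{a,i}=s_v$ with its planted shares, and let $s_{a,\bar\imath}$ be its partner. Let $s_{\bar a,1},s_{\bar a,2}$ be the chosen lockers in column $c$.
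- At each of these last three lockers, the owner's share in $\omega$ is the value of the locker. The other share is determined by the required sum.

The presence bit $Z$ of $e$ is now a probe bit. Let $S$ be its side information.

Let $E$ be the event that Alice owns $e$ and that each of the five items outside $\{p_{a,i},s_{a,i},e\}$ has the following owner and presence bit: (Alice, 1) if it is in $X$, (Bob, 1) if it is in $Y$, and (Alice, 0) otherwise. This event has probability $2^{-11}$, whatever the positions of the items. Both $E$ and $\omega$ are determined by $S$.

Given $E$, the environment $\omega$ has the law described above. Given $E$, $\omega$ and $Z$, the datasets are distributed as those built from $(X,Y)$ if $Z=0$, and from $(X\cup\{e\},Y)$ if $Z=1$. Since $Z$ is independent of $S$, convexity bounds the left side of Eq. (9) by
$$\mathbb E\big[\mathrm{TV}(P_{S,0},P_{S,1})\mid E\big]\le2^{11}\eta.$$
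For the version with $Y$, let Bob own $e$.

**(IV) Connecting the inputs.** Let $\mathcal F$ be the family of the following sets of items.

- *Type I.* The set contains exactly two cells, $p_{1,i}$ and $p_{2,j}$, and any collection of lockers which includes $s_{1,i}$ or $s_{2,j}$.
- *Type II.* The set contains exactly three cells and all four lockers.

There are $48+4=52$ such sets. Suppose that $X\in\mathcal F$ contains $p_{a,i}$ and $s_{a,i}$, and contains exactly one cell $p_{\bar a,j}$ of the other column. Then $Y=\{p_{a,i},s_{a,i},p_{\bar a,3-j}\}$ lies in $\mathcal F$. It satisfies Eq. (8) for every $e\in\{p_{a,\bar\imath},s_{\bar a,1},s_{\bar a,2}\}\setminus X$. Whenever $X\cup\{e\}\in\mathcal F$, join $X$ and $X\cup\{e\}$ by an edge with *witness* $Y$.

This graph is connected. Take a set of type I which contains $p_{a,i}$ and $s_{a,i}$. We can add $s_{\bar a,1}$ and $s_{\bar a,2}$ along edges. The set then contains its cell in column $c^{\bar a}$ together with the matching locker, so we can add $s_{a,\bar\imath}$ as well. Once all lockers are present we can add either missing cell. The sets of type II therefore connect all four choices of two cells.

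Take a spanning tree, which has 51 edges, and use it for both parties. Apply Lemma 8 with $\zeta=1/40$ for each $\omega$, and average using Eq. (9). For all $X,Y,Y'\in\mathcal F$ we get
$$\mathbb E_\omega\,\mathrm{TV}(Q^\omega_{X,Y},Q^\omega_{X,Y'})\le\frac1{20}+320\cdot102\cdot2^{11}\eta\le\frac1{20}+\frac1{32}<\frac1{10}.$$

Finally, choose
$$X=\{p_{1,1},s_{1,1},p_{2,1}\},\quad Y=\{p_{1,1},s_{1,1},p_{2,2}\},\quad Y'=\{p_{1,2},s_{1,2},p_{2,2}\}.$$
The datasets built from $(X,Y)$ are always clean. Those built from $(X,Y')$ are always broken, because the walk reaches $v$ and columns $c^1$ and $c^2$ have no hit. Mixing over $\omega$ gives the two distributions. ∎

### A.2 Guided search is robust

**Lemma 5** *Suppose that $(x^*,y^*)\in\mathcal A_\kappa\times\mathcal B_\kappa$ and $d(x,x^*)+d(y,y^*)\le\alpha$. Then Algorithm 1 on $(x,y)$ does not fail and finds $\kappa$. If $(x^*,y^*)$ is clean, the short version accepts. The short version rejects every pair within distance $\alpha$ of a broken pair.*

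**Proof** Let $x^0,y^0$ be the nearest legal datasets chosen in Step 1. They are within distance $2\alpha=n/4$ of $x^*$ and $y^*$ respectively, so they have the same core data. If a register differs between $x^0$ and $x^*$, then so does every record holding a copy of it. By Eq. (2),
$$\sum_{(\pi',j):\ z_{\pi',j}\text{ differs}}2^j<L.\tag{10}$$

Let $\pi$ be the route of $\kappa$. In table $\pi_{<t}$, consider the pointers on the branches leading to the cells $\pi_t(c)$, $c\ne c_t$. Set $\ell_t=0$ if none of them differs between $x^0$ and $x^*$. Otherwise set $\ell_t=j+1$, where $j$ is the largest depth at which one differs.

In the second case, some register $z_{\pi',j}$ with a bit for that vertex differs. By the definition of the registers, $\pi'_{<t}=\pi_{<t}$ and the tournament does not contain $\pi'_t(c)$. Since it contains $\pi_t(c)$, the index $t$ is the first at which $\pi'$ and $\pi$ differ. Different values of $t$ are therefore charged to different registers, and Eq. (10) gives
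$$\sum_t2^{\ell_t}\le L+2L=3L.$$

We now argue by induction on $t$. In pass $\ell=\ell_t$, Alice would list every cell $\pi_t(c)$ with $c\ne c_t$. These cells are hits, and column $c_t$ has none. Step 2(a) thus ends by pass $\ell_t$, and Step 2(b) identifies $c_t$. Step 2(c) recovers the trace and $\pi_t$. The counter never exceeds $\sum_t2^{\ell_t+1}\le6L$.

For a clean pair the hits which are found must be the cells $\pi_t(c)$, so the short version follows the same route and accepts.

Near a broken pair, Step 1 again recovers the core data. Until it fails, the short version follows the walk of Definition 2. It must fail at a table in which two columns have no hit. ∎

### A.3 Proof of Theorem 1

**Parameters.** Let $L=2^D$ satisfy $16L\le r<32L$, so that $D\ge4$. For a small absolute constant $\nu>0$, choose
$$\text{(a)}\quad m=\lceil L/D\rceil,\ \ k=\lfloor\nu C/L^2\rfloor,\qquad\qquad\text{(b)}\quad m=2,\ \ k=\lfloor\nu C/(LD)\rfloor.$$
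In both cases $LmkD=\Theta(\nu C)$. Also $k\ge K'D^3$, where $K'$ can be made as large as we wish by increasing $K$.

Let $\gamma=\lfloor2^{-66}N/(\epsilon D^2)\rfloor$. Since $k/\log(kL)$ is increasing in $k$,
$$\frac{k}{\log H}\ge\frac{K'D^2}{4+\log K'}\ge2^{70}D^2$$
for large $K'$. Together with $N\ge Lmk/4$ and $\epsilon\le1$, this gives $\gamma\ge2mL\log H$. Hence the construction of §3.1 and Theorem 4 both apply, and
$$n=\gamma L=\Theta\big(Cr/(\epsilon\log^3r)\big).$$

**Communication.** Pass $\ell$ of Step 2(a) sends at most $mk2^\ell(D+2)$ bits in two messages. Because of the counter, all passes together use at most $6Lmk(D+2)$ bits and $12L$ rounds on every input. This is the whole cost of the short version.

In case (a), each trace takes three further messages and $O(H+m\log H)$ bits. This is $O(mkD)$, because $L\le mD$ and $\log H\le kD$. Step 3 takes two messages and $O(\log n)=O(\sqrt C)$ bits. For small $\nu$ and large $K$, the totals are at most $C$ bits and $15L+2\le r$ rounds.

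**A two-point bound.** Suppose that $f$ is constant on the support of each of two distributions, that the two values differ by $\delta$, and that the transcript laws are within total variation distance $1/10$. The laws have common mass at least $9/10$, and on it the two absolute errors add up to at least $\delta$. The error of the protocol is therefore at least $9\delta/20$.

**Case (a).** Let $f$ be given by Eq. (3). The output of Algorithm 1 is 0 or one of the terms in the maximum, so it lies between 0 and $f(x,y)$. If $f(x,y)>0$, Lemma 5 applies to a maximizing certificate, and the output equals $f(x,y)$. The protocol is thus exact.

Clean pairs have $f=\alpha$. If a legal pair has $f>0$, then it has the core data of a pair in some $\mathcal A_\kappa\times\mathcal B_\kappa$. Its walk then stays on the route of $\kappa$, where every table has exactly one column without a hit. Hence broken pairs have $f=0$. By Theorem 4, the private error is at least $9\alpha/20\ge n/20$.

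**Case (b).** Let $\mathrm{Acc}$ and $\mathrm{Rej}$ be the sets of pairs which the short version accepts and rejects. Define
$$f(x,y)=\begin{cases}\min\{\alpha,\ d((x,y),\mathrm{Rej})-1\}&\text{on }\mathrm{Acc},\\-\min\{\alpha,\ d((x,y),\mathrm{Acc})\}&\text{on }\mathrm{Rej}.\end{cases}$$
This statistic has sensitivity one within each set. Adjacent pairs in different sets have values $0$ and $-1$, so it has sensitivity one everywhere.

Returning $\alpha/2$ on acceptance and $-\alpha/2$ on rejection has error at most $\Delta=\alpha/2=n/16$. By Lemma 5, $f=\alpha$ on clean pairs and $f=-\alpha$ on broken pairs. The private error is at least $9\alpha/10=\Delta+n/20$. ∎

### A.4 Proof of Theorem 2

Set
$$\lambda=W^{4/5}(\ln n)^{1/5}\epsilon^{-2/5}\ge1,\qquad\rho=\sqrt{6\ln n/\lambda},\qquad q=\lfloor\epsilon/(2\rho)\rfloor.$$
If $\lambda>n/4$, the constant estimate 0 suffices. Otherwise $\epsilon/(2\rho)=(W/\lambda)^2/(2\sqrt6)\ge1$, so $(W/\lambda)^2/10\le q\le\sqrt\lambda$. In this case we run Algorithm 2.

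**Privacy.** For every $\mathbf g$, the functions $\varphi_{\mathbf g}$ and $\psi_{\mathbf g}$ have sensitivity at most $2\rho$. Each party therefore applies the Laplace mechanism to a vector with $\ell_1$-sensitivity at most $2\rho q\le\epsilon$.

**Bias.** Comparing with $\mathbf u_0(x)$ in the first line of Eq. (4) shows that $|W\langle\mathbf u(x),\mathbf v_0(y)\rangle-f(x,y)|\le\Delta+\lambda$ for all $x,y$. Comparing with $\mathbf v_0(y)$ in the second line then gives
$$|W\langle\mathbf u(x),\mathbf v(y)\rangle-f(x,y)|\le\Delta+2\lambda.$$

**Stability.** Let $\Phi_x$ be the objective which defines $\mathbf u(x)$. Strong convexity gives
$$\Phi_x(\mathbf u(x'))-\Phi_x(\mathbf u(x))\ge\lambda\|\mathbf u(x)-\mathbf u(x')\|^2.$$
Add the same inequality with $x$ and $x'$ exchanged, and use $|\Phi_x-\Phi_{x'}|\le d(x,x')$. This yields $\|\mathbf u(x)-\mathbf u(x')\|^2\le d(x,x')/\lambda$.

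**Regularity.** Fix $x$ and a set $I$ of size $i\ge1$. By the Gaussian tail bound, the condition for $I$ fails with probability at most $2\exp(-\rho^2\lambda i/2)=2n^{-3i}$. Hence $x$ is regular except with probability at most $\sum_{i\ge1}2n^{-2i}\le3/n^2$.

If two regular datasets $x$ and $z$ differ exactly on $I$, then $x^I=z^I$, and so $|\langle\mathbf g,\mathbf u(x)-\mathbf u(z)\rangle|\le2\rho\,d(x,z)$. It follows that $\varphi_{\mathbf g}(x)=\langle\mathbf g,\mathbf u(x)\rangle$ whenever $x$ is regular. The stability and regularity arguments apply equally to Bob.

**Error.** Consider the unclipped estimate which uses the exact projections $\langle\mathbf g_j,\mathbf u(x)\rangle$ and $\langle\mathbf g_j,\mathbf v(y)\rangle$ with the same noise. Its mean is $W\langle\mathbf u(x),\mathbf v(y)\rangle$. Each of its $q$ independent products has second moment at most $3+2+2+4=11$. Clipping does not increase its error, and after clipping it equals the output of Algorithm 2 except with probability at most $6q/n^2$. The error is therefore at most
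$$\Delta+2\lambda+W\sqrt{11/q}+12q/n\le\Delta+2\lambda+11\lambda+6\lambda.\qquad∎$$

### A.5 Proof of Proposition 3

Let $p=2\lceil\log(23n)\rceil$ and $\Sigma=\mathbb F_2^p\times\mathbb F_2$. Define
$$\chi\big((\xi,\xi_0),(\xi',\xi_0')\big)=(-1)^{\langle\xi,\xi'\rangle+\xi_0+\xi_0'},\qquad f(x,y)=\#\{i:\chi(x_i,y_i)=1\}.$$
Evaluating $\chi$ at $\lceil\beta^{-2}\rceil$ publicly sampled positions gives the non-private protocol.

Let $\mu_\pm$ have density $1\pm\chi$ with respect to the uniform law on $\Sigma^2$. Then $f=n$ under $\mu_+^n$ and $f=0$ under $\mu_-^n$. We change the positions from $\mu_+$ to $\mu_-$ one at a time.

With all other positions fixed, a transcript $\tau$ has probability $a_\tau(x_i)b_\tau(y_i)$. Under the uniform law, the orthogonality of characters and then privacy give
$$|\mathbb E[\chi a_\tau b_\tau]|\le2^{-p/2}\big(\mathbb E[a_\tau^2b_\tau^2]\big)^{1/2}\le2^{-p/2}e^2\,\mathbb E[a_\tau b_\tau].$$
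The two probabilities of $\tau$ differ by $2|\mathbb E[\chi a_\tau b_\tau]|$. Summing over $\tau$, each change moves the transcript law by at most $e^22^{-p/2}\le1/(3n)$ in total variation. The total distance is at most $1/3$, so the error is at least $\frac n2\cdot\frac23=n/3$. ∎

## Appendix B. Supporting results

**Lemma 6 (Placing the copies)** *Let $n=\gamma L$ and $M<2^\gamma$. There are $M$ subsets of $[n]$, each of size at most $\gamma$, such that the union of any $L$ of them has more than $n/4$ elements.*

**Proof** Form each subset from $\gamma$ independent uniform draws. The $n$ draws of $L$ given subsets all fall in a given set of size at most $n/4$ with probability at most $4^{-n}$. There are at most $2^n$ such sets, and at most $M^L<2^n$ choices of the subsets. The union bound is less than 1. ∎

**Lemma 7 (Standard information bounds)** *Let $\Pi$ be the transcript of an $\epsilon$-differentially private protocol on random inputs. Let $S$ and $Z$ be random variables such that $\Pi$ is independent of $(S,Z)$ given the inputs.*

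*(i) Suppose that, given $S$, the inputs conditioned on any two values of $Z$ can be coupled so that they differ in at most $\ell$ records. Then $I(\Pi;Z\mid S)\le\epsilon\ell$.*

*(ii) If the components of $Z=(Z_1,\dots,Z_M)$ are independent given $S$, then $\sum_iI(\Pi;Z_i\mid S)\le I(\Pi;Z\mid S)$.*

*(iii) If $Z$ is a uniform bit given $S$, and $Z'$ is a fresh uniform bit, then*
$$\mathrm{TV}\big((\Pi,S,Z),(\Pi,S,Z')\big)=\tfrac12\mathbb E\,\mathrm{TV}(P_{S,0},P_{S,1})\le\sqrt{I(\Pi;Z\mid S)/2}.$$

**Proof** In (i), group privacy bounds the ratio of any two conditional transcript laws by $e^{\epsilon\ell}$. The same bound then holds for the ratio of each to their mixture. Part (ii) follows from the chain rule and independence. In (iii), the equality holds because the law of $\Pi$ given $S$ is the midpoint of $P_{S,0}$ and $P_{S,1}$. The inequality is Pinsker's. ∎

**Lemma 8 (Neither party can reveal first; after Kushilevitz, 1992, and Maji et al., 2009)** *Consider a protocol with finite input sets and transcript laws $Q_{X,Y}$. Take a spanning tree on Alice's inputs, and give each edge $\{X,X'\}$ a witness $Y$ and the weight $\mathrm{TV}(Q_{X,Y},Q_{X',Y})$. Do the same for Bob. Let $\sigma$ be the total weight of the two trees. Then for every $\zeta\in(0,1]$ and any two input pairs,*
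$$\mathrm{TV}(Q_{X,Y},Q_{X',Y'})\le2\zeta+8\sigma/\zeta.$$

**Proof** We write the proof for discrete messages. For general messages, use densities with respect to the average of the sender's finitely many conditional laws, and replace sums by integrals. The same convention applies in §A.5.

The probability that the transcript begins with $\tau$ factors as $Q_{X,Y}(\tau)=a_\tau(X)b_\tau(Y)$. Both factors are initially 1, and each changes only when its party speaks. Call a factor *balanced* if its maximum is at most $1+\zeta$ times its minimum.

Consider the prefixes at which some factor is unbalanced for the first time. None of them extends another. They form two sets, $F_A$ and $F_B$, according to who spoke last. For $\tau\in F_A$, the factor $a_\tau$ is unbalanced and $b_\tau$ is balanced. Summing over the edges of Alice's tree,
$$\frac\zeta2\max a_\tau\le\max a_\tau-\min a_\tau\le\sum_{\{U,U'\}}|a_\tau(U)-a_\tau(U')|.$$
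Also $b_\tau(Y)\le2b_\tau(Y_{UU'})$, where $Y_{UU'}$ is the witness of the edge $\{U,U'\}$. Hence
$$Q_{X,Y}(\tau)\le\frac4\zeta\sum_{\{U,U'\}}\big|Q_{U,Y_{UU'}}(\tau)-Q_{U',Y_{UU'}}(\tau)\big|.$$
The prefixes in $F_A$ define disjoint events. Summing over them bounds the probability of reaching $F_A$ by $8/\zeta$ times the weight of Alice's tree. The same holds for Bob, so $F_A\cup F_B$ is reached with probability at most $8\sigma/\zeta$.

For every complete transcript $\tau$ which avoids both sets, both factors are balanced, and so
$$Q_{X',Y'}(\tau)\ge(1+\zeta)^{-2}Q_{X,Y}(\tau)\ge(1-2\zeta)Q_{X,Y}(\tau).$$
Adding the two contributions to $\sum_\tau\big(Q_{X,Y}(\tau)-Q_{X',Y'}(\tau)\big)_+$ proves the bound. ∎
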